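# The Regret–Violation Trade-off in Adversarial Bandits with Switching Cost and an Anytime Pull Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adversarial combinatorial semi-bandits with switching cost and anytime arm selection constraints admit $O(T^{2/3})$ regret. We determine how far this bound can be improved for one basic family of constraints. There are $d$ arms, up to $m\ge2$ may be played per slot, and the number of pulls in the first $t$ slots must stay within $V$ of $t$. Suppose that the adversary is oblivious, $m$ and the switching cost are fixed, $T/d$ is large, and $1\le V\le T/20$. If the tolerance must hold surely, or with probability $1-1/T$, the minimax expected regret is, up to logarithmic factors,**
$$(dT^2/V^2)^{1/3}+(d^2T^3/V)^{1/5}+\sqrt{dT}.$$
**The first term disappears if only the expected maximum violation is bounded by $V$. The first two disappear if only the expected signed violation is bounded. A constant tolerance therefore gives the exponent $2/3$, $3/5$ or $1/2$, depending on how violation is measured.**

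## I. Introduction

In an adversarial multi-armed bandit problem, charging for every change of action raises the minimax regret from order $\sqrt T$ to order $T^{2/3}$, up to logarithms [2], [3]. Huang, Liu and Xu [1] combined such **switching costs** with **combinatorial arms** and **anytime arm selection constraints**. Their B-FTRL algorithm has $O(T^{2/3})$ regret and meets the constraints in expectation. They also state an $O(\sqrt T)$ high-probability bound on the realized violation.

In that analysis, violation is a by-product of sampling. We treat it as a resource and ask how much regret it can save. Our constraint is that the learner pulls one arm per slot on average, never running more than $V$ pulls ahead of or behind this schedule. Two settings illustrate it.

- *Energy-harvesting sensors.* One unit of energy arrives per slot, each measurement uses one unit, and a finite battery may neither run out nor overflow.
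- *Paced transmission.* A sender may pause or use two channels at once, provided that its total usage stays close to a contracted rate.

For $V=0$ this is the ordinary bandit problem with switching cost. For fixed $d$, an oblivious adversary and a tolerance that holds surely, we prove that the regret has three regimes, up to logarithms. It falls as $(T/V)^{2/3}$ until $V=T^{1/7}$, where it equals $T^{4/7}$. It then falls as $(T^3/V)^{1/5}$ until $V=\sqrt T$, and stays at $\sqrt T$ afterwards. On this family, the $\sqrt T$ violation accepted in [1] thus suffices for regret $\tilde O(\sqrt T)$, and no polynomially smaller violation does.

The mechanism is as follows. To make arms hard to compare, the adversary moves all rewards together. A learner that can shift pulls in time profits from this movement, as a storage operator profits from a moving price. The adversary can respond in two ways. It can keep the movement too small to repay a switch, or make it nearly a martingale. These responses give the first two terms, and our algorithm shows that no other response does substantially better.

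## II. Related Work

**Bandits with Switching Cost.** Cesa-Bianchi, Dekel and Shamir [4] hid the best arm behind a common random walk with unbounded values. Dekel et al. [2] introduced a multiscale walk that gives $\tilde\Omega(d^{1/3}T^{2/3})$ for bounded rewards. Gan [3] recently determined the exact logarithmic factor, and Dong and Tan [5] treat combinatorial arms. Our lower bounds use a rescaled form of the walk in [2] and a damped form of the walk in [4]. The new steps are to bound the learner's profit from the walk and to absorb each switch into the damped walk gradually.

**Regret Below $T^{2/3}$.** Better rates are known with richer feedback: two arms held in every slot [6], a budget of free observations [7], or a strongly revealing feedback graph [8]. Our main algorithm discards everything it sees while playing two arms, so its gain has a different source. The principle that reacting to observations can pay for estimation variance appears in [3] and [8]. Our detours and our comparisons around a random switch are variants of those in [3]. We also use log-barrier mirror descent [9] and rounding with a shared random offset [10]. The new component is a trader with bounded inventory.

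**Bandits with Arm Selection Constraints.** Steiger et al. [11] obtain $O(T^{3/4})$ regret for stochastic constrained bandits with switching cost, and [1] treats adversarial rewards. We know of no earlier bounds that give the dependence on $V$ proved here.

## III. Problem Formulation

### A. Model

There are $d\ge2$ arms and a known horizon $T$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[-1,1]^d$. In slot $t$ the learner picks $X_t\in\{0,1\}^d$ with $\|X_t\|_1\le m$, where $m\ge2$. It earns $\langle X_t,\ell_t\rangle$ and observes the rewards of the played arms.

**Switching Cost:** In each slot $t\ge2$ the learner pays $H(X_t,X_{t-1})$, where
$$\mathbb 1\{X\ne X'\}\le H(X,X')\le\lambda\,\mathbb 1\{X\neq X'\}.$$
This covers both the indicator cost and the $\ell_1$ cost of [1]. Let $S$ be the number of switches. All hidden constants depend only on $m$ and $\lambda$.

**Constraints:** Put $u_t=\|X_t\|_1-1$, $V_t=\sum_{s\le t}u_s$ and $\bar V=\max_t|V_t|$. The two anytime constraints are $V_t\le0$ and $-V_t\le0$. We consider three ways to grant a tolerance $V$, each required for every reward sequence:

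- **(E)** $|\mathbb E V_t|\le V$ for all $t$;
- **(M)** $\mathbb E\bar V\le V$;
- **(P)** $\Pr(\bar V>V)\le1/T$.

These constraints have a constant term. Corollary 1 transfers all results to homogeneous constraints of the form used in [1].

### B. Regret

The best fixed feasible randomized policy is a single arm, so
$$\mathbf{REG}(T)=\max_i\sum_{t=1}^T\ell_{t,i}-\mathbb E\Big[\sum_{t=1}^T\langle X_t,\ell_t\rangle-\sum_{t=2}^TH(X_t,X_{t-1})\Big].$$
We call the bracketed quantity the net reward.

## IV. Algorithm

The algorithm, B-TRADE, uses *blocks* of length $B$, divided into *cells* of length $h=2^n$, and trades of length at most $v$. These lengths are powers of two with
$$2\le v\le h\le B\le T,\qquad h\le v^2,\qquad h^2\le vB.\tag{1}$$
The last block is padded with zero rewards. Set
$$\kappa=\frac{v}{n^2h^2},\qquad \gamma=\frac{h^2}{64\,nvB},\qquad \eta=\frac{h}{2^{19}n^3B^2}.$$

The dyadic intervals of a cell are obtained by repeated halving, and include the cell and its single slots. The first and second halves of $I$ are $I^-$ and $I^+$. For a sequence $g$ and a cell $C$, write
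$$g(I)=\sum_{t\in I}g_t,\qquad \mathcal E_C(g)=\sum_{\text{dyadic }I\subseteq C}g(I)^2,\qquad \nabla_Cg=g(C^-)-g(C^+).$$
Let $D(p,q)=\sum_i\big(p_i/q_i-1-\ln(p_i/q_i)\big)$, and let $\mathbf e_i$ be the $i$-th unit vector.

---

**Algorithm 1: B-TRADE**

Let $q_1$ be uniform. With probability $\gamma$, enable the trader for the whole run. In block $r=1,2,\dots$:

1. Draw $i,j$ independently from $q_r$ and set $Y_r=0$. If $i=j$, play this arm throughout and go to step 4.
2. Draw a fair sign $\sigma$. The *held* and *spare* arms are $(i,j)$ if $\sigma=1$ and $(j,i)$ otherwise. Denote their rewards by $f_t$ and $f'_t$.
3. Choose one of three modes uniformly.
   - *Compare.* Choose a uniform cell $C$ of the block. Play the held arm up to the midpoint of $C$ and the spare arm afterwards. Set $Y_r=(6B/h)\,\sigma\,\big(f(C^-)-f'(C^+)\big)$.
   - *Detour.* Choose a uniform slot $s$ of the block, and a uniform one of the $n+1$ dyadic intervals $I\ni s$. Play the held arm, except that with probability $(1-f_s)/2$ the spare arm is played in the slots of $I$ after $s$.
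   - *Hold.* Play the held arm. If the trader is enabled, it controls the cells of this block.
4. Put $\hat G_r=(Y_r/q_{r,i})\mathbf e_i$. Let $q_{r+1}$ maximize $\eta\langle q,\hat G_r\rangle-D(q,q_r)$ over the probability simplex.

---

**The trader:** The trader sees the cells of all hold blocks as one stream. A *trade* is an interval within a cell on which it plays both the held and spare arms ($u_t=1$) or neither ($u_t=-1$). A "random piece of length $k$" of an interval is a uniform member of its partition into consecutive pieces of that length.

For a dyadic $I$ of length $2^k\ge2$, define
$$\omega_I=n+1-k,\qquad v_I=\min\{|I^+|,v\},\qquad \pi_I=\kappa\,\omega_I|I^+|^2/v_I .$$
Within a cell, $\sum_I|I^+|=nh/2$ and $\sum_I|I^+|^2\le h^2/2$. Since $|I^+|/v_I\le h/v$, it follows that $\sum_I\pi_I\le1/2$.

The trader keeps a reference price $b$, initially $0$, and draws one offset $\theta$ uniformly from $[0,1)$. A fair coin decides whether the odd or the even cells of the stream are *lead* cells. Let $C$ be a lead cell and $C'$ the next cell of the stream. For $t\in C$ put
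$$a_t=\frac{f_t-b}{2},\qquad y_t=\kappa\sum_{I:\,t\in I^+}\omega_I\,a(I^-),\qquad \mu=y(C).$$
A fresh fair coin selects one of two actions.

- *Bet.* Select $I$ with probability $\pi_I$, and nothing with the remaining probability. After observing $I^-$, trade with probability $|a(I^-)|/|I^-|$. The trade has the sign of $a(I^-)$ and occupies a random piece of $I^+$ of length $v_I$. If it occurs, make the opposite trade on a random piece of $C'$ of the same length.
- *Watch.* Observe all of $C$ and compute $b'=b+\mu/v$. If $\lfloor b'+\theta\rfloor-\lfloor b+\theta\rfloor\ne0$, make a trade of that sign on a random piece of $C'$ of length $v$. Replace $b$ by $b'$.

## V. Regret Analysis

### A. Main results

Throughout, $T\ge C_0d$ for a sufficiently large constant $C_0$, and $1\le V\le T/20$. Define
$$R_1=\sqrt{dT},\qquad R_2=(d^2T^3/V)^{1/5},\qquad R_3=(dT^2/V^2)^{1/3}.$$

**Theorem 1.** In the model of Section III, the worst-case regret of every algorithm is

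- $\Omega(R_1)$ under (E);
- $\Omega(R_1+R_2)$ under (M);
- $\Omega(R_1+R_2+R_3/\log T)$ under (P).

**Theorem 2.** In the same model, there are algorithms with regret

- $O(R_1\log^2T)$ and $\mathbb EV_t=0$ for all $t$;
- $O((R_1+R_2)\log^2T)$ and $\mathbb E\bar V\le V$;
- $O((R_1+R_2+R_3)\log^2T)$ and $\bar V\le V$ surely.

**TABLE I. Exponent of $T$ in the minimax regret, for fixed $d$ and $V=T^a$**

| Tolerance | $0\le a\le 1/7$ | $1/7\le a\le1/2$ | $1/2\le a<1$ |
|---|---|---|---|
| (P), or surely | $2(1-a)/3$ | $(3-a)/5$ | $1/2$ |
| (M) | $(3-a)/5$ | $(3-a)/5$ | $1/2$ |
| (E) | $1/2$ | $1/2$ | $1/2$ |

**Corollary 1.** Both theorems also hold in the model of [1] with arms $0,1,\dots,d$, super-arms of size at most $m=3$, switching cost as above, and constraint vectors $w^1=-w^2=(-1,1,\dots,1)$. Here $V_t=\sum_{s\le t}\langle X_s,w^1\rangle$, and all $d+1$ rewards are adversarial.

### B. Proofs

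The three lemmas below and the corollary are proved in the appendix.

#### 1) Upper bounds

Let $\Pi$ be the trader's reward in excess of always playing the held arm, minus $2\lambda$ per trade.

**Lemma 1.** On every fixed finite stream of cells, all partial sums of $u_t$ lie in $[-2v,2v]$, and
$$\mathbb E\Pi\ge\sum_C\Big(\frac{\kappa}{128}(\nabla_Cf)^2-2\kappa n^2\mathcal E_C(f'-f)-11\lambda^2\frac vh\Big).$$

Let $G_r\in\mathbb R^d$ be the total reward vector of block $r$. For the pair $(i,j)$ drawn in this block, put $\delta_t=\ell_{t,i}-\ell_{t,j}$ and
$$Q_r=\mathbb 1\{i\ne j\}\sum_{C\text{ in block }r}\Big(\delta(C)^2+(\nabla_C\ell_{\cdot,i})^2+(\nabla_C\ell_{\cdot,j})^2\Big).$$

**Lemma 2.** Given the past and $(i,j)$, the variable $Y_r$ has mean $G_{r,i}-G_{r,j}$ and second moment at most $(6B/h)Q_r$. The expected net reward is at least
$$\mathbb E\sum_r\Big(\langle q_r,G_r\rangle+\frac{Q_r}{2^{16}n^3B}-5\lambda^2\Big).$$

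*Proof of Theorem 2.* Put $z=\eta Y_r$, so that $|z|\le1/2$. For any $p$ in the interior of the simplex, optimality of $q_{r+1}$ gives
$$\eta\langle p-q_r,\hat G_r\rangle\le D(p,q_r)-D(p,q_{r+1})+\big[\eta\langle q_{r+1}-q_r,\hat G_r\rangle-D(q_{r+1},q_r)\big].$$
The bracket is at most
$$\sup_{x>0}\{z(x-1)-(x-1-\ln x)\}=-z-\ln(1-z)\le z^2 .$$
By Lemma 2, $\hat G_r$ has conditional mean $G_r-\langle q_r,G_r\rangle\mathbf 1$.

Take $p=(1-1/T)\mathbf e_{i^*}+q_1/T$, where $i^*$ is the best arm. Then $D(p,q_1)\le d\ln T$, and $p$ earns at most $2$ less than $i^*$. Summing over blocks,
$$\mathbb E\sum_r\langle\mathbf e_{i^*}-q_r,G_r\rangle\le2+\frac{d\ln T}{\eta}+\frac{6\eta B}{h}\,\mathbb E\sum_rQ_r .$$
Since $6\eta B/h\le 1/(2^{16}n^3B)$, the gain in Lemma 2 cancels the last term. With $d'=d\log_2^4T$, we obtain
$$\mathbf{REG}(T)=O\big(T/B+d'B^2/h\big).\tag{2}$$
Only the trader causes violation. Hence $\bar V\le2v$ surely, and $\mathbb E\bar V\le2v\gamma\le h^2/B$.

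In each case, let $\Phi$ be the relevant sum of the $R_k$ with $d'$ in place of $d$. It suffices to prove regret $O(\Phi)$. If $T<4\Phi$, play one fixed arm. Otherwise let $B$ be the largest power of two not exceeding $T/\Phi$. Below, $v$ and $h$ are likewise rounded down to powers of two.

*Sure tolerance.* If $V<4$, use the single-arm algorithm of [12], whose regret with switching cost is $O((\lambda d)^{1/3}T^{2/3}+\sqrt{dT})$. Otherwise take $v=\min\{V/2,B\}$ and $h=\min\{v^2,\sqrt{vB}\}$. Then (1) holds, $\bar V\le V$, and
$$\frac{d'B^2}{h}=O\Big(\frac{d'B^2}{V^2}+\frac{d'B^{3/2}}{\sqrt V}+d'B\Big).\tag{3}$$
Each term is at most $\Phi$, because $\Phi^3\ge d'T^2/V^2$, $\Phi^5\ge d'^2T^3/V$ and $\Phi^2\ge d'T$.

*Expected maximum.* Take $v=h=\min\{\sqrt{VB},B\}$. Then (1) holds, $\mathbb E\bar V\le V$, and (3) holds without its first term.

*Zero expected violation.* Take $h=B$ and disable the trader. In the compare mode, play both arms or neither for the whole block, with equal probability. Set $Y_r=6(G_{r,i}-G_{r,j})$ if both are played, and $Y_r=0$ otherwise. Then $\mathbb EV_t=0$, and this mode still earns the average of the two arms. Lemma 2 holds with $Q_r=(G_{r,i}-G_{r,j})^2$: the second moment is $6Q_r$, and the detour gain (8) alone gives the reward bound. Thus (2) is $O(T/B+d'B)=O(\Phi)$. ∎

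#### 2) Lower bounds

A *mask* is a process with $Z_0=0$ and
$$Z_t=\alpha Z_{\rho(t)}+\zeta_t,$$
where $0\le\rho(t)<t$ and the $\zeta_t$ are independent $N(0,\nu^2)$ variables. For $\chi\in\{0,\dots,d\}$, let $P_\chi$ be the law of the game with rewards
$$\ell_{t,i}=\operatorname{sgn}\big(Z_t+\varepsilon\mathbb 1\{i=\chi\}+\xi_{t,i}\big),\qquad 1\le i\le d.$$
The $\xi_{t,i}$ are independent standard Gaussians. No arm is favored under $P_0$.

Let $F(z)=\mathbb E\operatorname{sgn}(z+\xi)$. We use
$$F'(z)=\sqrt{2/\pi}\,e^{-z^2/2},\qquad |zF'(z)|\le\tfrac12,\qquad \mathbb EF\big(z+N(0,s^2)\big)=F\big(z/\sqrt{1+s^2}\big).$$
The learner's profit from the mask is $\Lambda=\sum_tu_tF(Z_t)$. Write $N_\chi=\sum_tX_{t,\chi}$.

For each $\chi\ge1$, choose *shifts* $\varphi^\chi_t\in[0,\varepsilon]$ determined by $X_1,\dots,X_t$, with $\varphi_0^\chi=0$. Let $\tau\le T$ be a stopping time of the action sequence. Define
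$$K_\chi=\mathbb E_0\sum_{t\le\tau}\Big[\frac{(\varphi^\chi_t-\alpha\varphi^\chi_{\rho(t)})^2}{2\nu^2}+\frac12\sum_{i:\,X_{t,i}=1}\big(\varepsilon\mathbb 1\{i=\chi\}-\varphi^\chi_t\big)^2\Big].\tag{4}$$
We also allow $Z\equiv0$ with zero shifts, in which case the first term is omitted.

**Lemma 3.** Suppose $2/T\le\varepsilon\le1/10$, $\operatorname{Var}Z_t\le1/4$ for all $t$, $\mathbb E_0V_T\le T/10$ and $P_0(\tau<T)\le1/20$. Suppose also that

- (a) $\mathbb E_\chi\Lambda\le\frac12\mathbb E_\chi S+\varepsilon T/100$ for $\chi=0,\dots,d$;
- (b) if $\mathbb E_0S+1\le\varepsilon T$, then $\sum_{\chi\ge1}K_\chi\le d/50$.

Then the worst-case regret is at least $\varepsilon T/10$.

*Proof of Theorem 1.* Since $|u_t|\le m$, each of (E), (M) and (P) gives $\mathbb E_0V_T\le V+m\le T/10$.

**No mask.** Take $Z\equiv0$, $\tau=T$ and $\varepsilon=\sqrt{d/(50T)}$. Then $\Lambda=0$ and $\sum_\chi K_\chi=\varepsilon^2(T+\mathbb E_0V_T)/2\le d/50$. Lemma 3 gives $\Omega(R_1)$.

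**Preparation for the other masks.** Assume (M) or (P). Then $\mathbb E_\chi\bar V\le V+m\le2mV$. Let $\tau$ be the first slot with $|V_t|>40mV$, or $T$ if there is none. Markov's inequality gives $P_0(\tau<T)\le1/20$.

Between switches $V_t$ is monotone, so for every $t'$,
$$\sum_{t\le t'}|u_t|\le2(S+1)\max_{t\le t'}|V_t|.\tag{5}$$
In particular, $O(V(S+1))$ slots up to $\tau$ have two or more played arms.

The second term of (4) is at most $m\varepsilon^2/2$ per slot. When $\varphi^\chi_t=\varepsilon X_{t,\chi}$, it vanishes unless $\chi$ is played together with another arm. Summed over $\chi$, such slots therefore contribute
$$O\big(\varepsilon^2V(\mathbb E_0S+1)\big).\tag{6}$$
Set $X_t=0$ for $t\le0$, and let $M_\chi$ count the slots with $X_{t,\chi}\ne X_{t-1,\chi}$. Then $\sum_\chi M_\chi\le2m(S+1)$.

**A mask that is nearly a martingale.** Let $\varepsilon=cR_2/T$ for a small constant $c\le1/10$, and put $c'=c/(400m)$. If $V>c'\sqrt{T/d}$, then $R_2=O(R_1)$ and we are done. Otherwise
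$$\varepsilon T\ge c\sqrt{dT}\ge400mV,\qquad \varepsilon V\le c.$$
Take
$$h=\big\lceil\sqrt{800mV/\varepsilon}\,\big\rceil,\qquad\rho(t)=t-1,\qquad\alpha=1-h^{-2},\qquad\nu=1/(2h).$$
Then $h\ge V$ and $\operatorname{Var}Z_t\le\nu^2/(1-\alpha^2)\le1/4$.

To check (a), sum by parts:
$$\Lambda=V_TF(Z_T)-\sum_tV_{t-1}\big(F(Z_t)-F(Z_{t-1})\big).$$
Given everything before slot $t$, the mean of $F(Z_t)$ is $F(\beta Z_{t-1})$, where $\beta=\alpha/\sqrt{1+\nu^2}\ge1-2h^{-2}\ge1/2$. For every $z$,
$$|F(z)-F(\beta z)|\le(1-\beta)|z|F'(\beta z)\le2h^{-2}.$$
Hence $\mathbb E_\chi\Lambda\le2mV(1+2T/h^2)\le\varepsilon T/100$.

To check (b), spread each switch over $h$ slots:
$$\varphi^\chi_t=\frac\varepsilon h\sum_{k=0}^{h-1}X_{t-k,\chi}.$$
The increments of $\varphi^\chi$ have size at most $\varepsilon/h$ and are nonzero in at most $hM_\chi$ slots. Also $\sum_t(\varphi^\chi_t)^2\le\varepsilon^2N_\chi$. Since
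$$\varphi^\chi_t-\alpha\varphi^\chi_{t-1}=(\varphi^\chi_t-\varphi^\chi_{t-1})+h^{-2}\varphi^\chi_{t-1},$$
the first terms of (4) sum to at most $4\varepsilon^2(hM_\chi+N_\chi/h^2)$. Moreover, $\varphi^\chi_t\ne\varepsilon X_{t,\chi}$ in at most $hM_\chi$ slots. Together with (6), this yields
$$\sum_\chi K_\chi=O\big(\varepsilon^2[(h+V)(\mathbb E_0S+1)+T/h^2]\big).$$
We have $T/h^2\le\varepsilon T$. If $\mathbb E_0S+1\le\varepsilon T$, the sum is therefore $O(\varepsilon^{5/2}V^{1/2}T)=O(c^{5/2}d)$. For small $c$, Lemma 3 gives $\Omega(R_2)$.

**A mask too small to repay a switch.** Assume (P). Let $J=\lfloor\log_2T\rfloor+1$ and $\varepsilon=cR_3/(JT)$, with $c\le1/10$ small. We may assume $\varepsilon T\ge400m$, since otherwise the bound $\Omega(R_1)$ suffices.

Take $\alpha=1$ and $\nu=1/(8VJ)$. Following [2], let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Each $Z_t$ is a sum of at most $J$ innovations, so its variance is at most $J\nu^2\le1/4$. Each slot lies in at most $J$ of the intervals $(\rho(t),t]$, at most one of each length.

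The Gaussian tail bound gives
$$\Pr\big(\max_t|Z_t|>1/(4V)\big)\le2Te^{-2J}\le2/T.$$
If $\max_t|Z_t|\le1/(4V)$ and $\bar V\le V$, then (5) and $|F(z)|\le|z|$ give $\Lambda\le(S+1)/2$. The complementary event has probability at most $3/T$, and always $\Lambda\le mT$. Thus $\mathbb E_\chi\Lambda\le\frac12\mathbb E_\chi S+4m$, which proves (a).

For (b), take $\varphi^\chi_t=\varepsilon X_{t,\chi}$. The first terms of (4) sum to at most $\varepsilon^2JM_\chi/(2\nu^2)$. With (6),
$$\sum_\chi K_\chi=O\big(\varepsilon^2V^2J^3(\mathbb E_0S+1)\big).$$
This is $O(c^3d)$ when $\mathbb E_0S+1\le\varepsilon T$. For small $c$, Lemma 3 gives $\Omega(R_3/\log T)$.

The maximum of the applicable bounds is at least a third of their sum. ∎

## VI. Conclusion

For a two-sided anytime pull budget, we determined the minimax regret as a function of $T$, $d$ and $V$, up to logarithmic factors, under three notions of violation. The notion chosen changes the exponent, and the realized trade-off has a transition at $V=(T/d)^{1/7}$.

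The results concern expected regret against an oblivious adversary, and the $V$-dependent lower bounds use both sides of the constraint. The exact logarithmic factors and the corresponding curves for general constraint vectors are not settled here.

## Appendix

### Proof of Lemma 1

The quantity $\mu/v$ is a nonnegative combination of the $a_t$ with total weight at most $\kappa nh^2/(2v)\le1/2$. Hence $b'$ is a convex combination of $b$ and the $f_t$. By induction, $|b|\le1$, $|a_t|\le1$ and $|b'-b|\le1/2$.

After each pair $C,C'$, the sum of all $u_t$ so far equals $v\lfloor b+\theta\rfloor\in\{-v,0,v\}$. During the next pair it stays within $v$ of this value. This proves the first claim.

Put $g=f'-f$ and $[x]_+=\max\{x,0\}$. Then
$$\Pi=\sum_tu_tf_t+\sum_t[u_t]_+\,g_t-2\lambda\cdot\#\{\text{trades}\}.$$
Fix a pair $C,C'$. Condition on the parity coin and on the earlier bet/watch coins. These determine $b$ and are independent of $\theta$. Write $\mathcal E=\mathcal E_C(a)$ and $A=\kappa\sum_I\omega_I|I^+|\,|a(I^-)|$. By Cauchy–Schwarz,
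$$\mu^2\le A^2\le\kappa^2n^2h^2\mathcal E/2=\kappa v\mathcal E/2.\tag{7}$$
We bound the three parts of $\Pi$ on this pair.

*First part.* For $t\in C'$, the mean of $u_t$ is $-\mu/h$ after a bet. It is $\mu/h$ after a watch, because $\mathbb E\lfloor x+\theta\rfloor=x$. So $C'$ contributes zero.

For $t\in C$, the definition of $\pi_I$ gives $\mathbb Eu_t=y_t/2$. The contribution of $C$ is thus $\sum_ty_ta_t+b\mu/2$. Let $E_k=\sum_{|I|=2^k}a(I)^2$. Since $\sum_{|I|=2^k}2a(I^-)a(I^+)=E_k-E_{k-1}$ and $E_0\le h$,
$$\sum_ty_ta_t=\frac\kappa2\sum_{k=1}^n(n+1-k)(E_k-E_{k-1})=\frac\kappa2\big(\mathcal E-(n+1)E_0\big)\ge\frac{\kappa\mathcal E}2-\frac vh .$$
Let $b_{\rm new}$ be the reference price after this pair. By (7),
$$\frac{b\mu}{2}=\frac v2\,\mathbb E[b_{\rm new}^2-b^2]-\frac{\mu^2}{4v}\ge\frac v2\,\mathbb E[b_{\rm new}^2-b^2]-\frac{\kappa\mathcal E}{8}.$$

*Second part.* The cell $C$ contributes
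$$\frac\kappa2\sum_I\omega_I[a(I^-)]_+\,g(I^+)\ge-\frac{\kappa n}2\sqrt{\mathcal E\,\mathcal E_C(g)}\ge-\frac{\kappa\mathcal E}{16}-\kappa n^2\mathcal E_C(g).$$
On $C'$, the mean of $[u_t]_+$ is constant in $t$ and at most $A/h$. By (7), this cell contributes at least
$$-\frac Ah|g(C')|\ge-\kappa n\sqrt{\mathcal E\,\mathcal E_{C'}(g)/2}\ge-\frac{\kappa\mathcal E}{16}-2\kappa n^2\mathcal E_{C'}(g).$$

*Third part.* A bet produces two trades with probability
$$\frac\kappa v\sum_I\omega_I\max\{|I^+|,v\}\,|a(I^-)|\le\frac Av+\frac v{2h}.$$
A watch produces one trade with probability $|\mu|/v$. By (7) and the AM–GM inequality, the expected charge is at most
$$\frac{3\lambda A}{v}+\frac{\lambda v}h\le\frac{\kappa\mathcal E}8+\frac{9\lambda^2}v+\frac{\lambda v}h .$$

Add the three parts, using $1/v\le v/h$ and $\lambda\ge1$. The pair contributes at least
$$\frac{\kappa\mathcal E}8-2\kappa n^2\big(\mathcal E_C(g)+\mathcal E_{C'}(g)\big)-11\lambda^2\frac vh+\frac v2\,\mathbb E[b_{\rm new}^2-b^2].$$
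If the stream ends at $C$, the same bound holds without the $C'$ term.

In expectation, the last terms telescope to a nonnegative number, since $b$ starts at $0$. Whatever $b$ is,
$$\mathcal E\ge a(C^-)^2+a(C^+)^2\ge(\nabla_Cf)^2/8 .$$
Each cell is a lead cell with probability $1/2$, which completes the proof. ∎

### Proof of Lemma 2

The moment claims are trivial if $i=j$. Otherwise, in the compare mode,
$$Y_r=\frac{3B}h\Big(\delta(C)+\sigma\big(\nabla_C\ell_{\cdot,i}+\nabla_C\ell_{\cdot,j}\big)\Big).$$
Averaging over the mode, the sign and the $B/h$ cells gives both moment claims.

Without detours and trades, each of $i,j$ is played with probability $1/2$ in every slot. The expected block reward is then $\langle q_r,G_r\rangle$. Apart from trades, there are at most three switches per block. Each trade adds at most two, which $\Pi$ pays for.

Consider a detour with given $s$ and $I$. Averaged over $\sigma$, it changes the reward in a slot $t\in I$ with $t>s$ by
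$$\frac12\Big(-\frac{1-\ell_{s,i}}2\,\delta_t+\frac{1-\ell_{s,j}}2\,\delta_t\Big)=\frac{\delta_s\delta_t}4 .$$
Including the probability of the mode, the expected gain in the block is
$$\frac1{24B(n+1)}\sum_I\Big(\delta(I)^2-\sum_{t\in I}\delta_t^2\Big)\ge\frac{\sum_C\mathcal E_C(\delta)}{48nB}-\frac16.\tag{8}$$

The updates of $q_r$ use only compare blocks. The stream of hold cells is therefore independent of the enabling coin and of the trader's randomness. Condition on this stream, apply Lemma 1, and then average over modes and signs. Since $\gamma\kappa/3=1/(192n^3B)$, the expected total trading profit is at least the expected sum, over blocks with $i\ne j$, of
$$\sum_C\Big(\frac{(\nabla_C\ell_{\cdot,i})^2+(\nabla_C\ell_{\cdot,j})^2}{192\cdot256\,n^3B}-\frac{\mathcal E_C(\delta)}{96nB}\Big)-\lambda^2 .$$
Add (8), subtract $3\lambda$ per block, and use $\mathcal E_C(\delta)\ge\delta(C)^2$. ∎

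### Proof of Lemma 3

Suppose that the worst-case regret $R$ is less than $\varepsilon T/10$. Under $P_0$, comparison with any fixed arm gives $R\ge\mathbb E_0[S-\Lambda]$. By (a), $\mathbb E_0S\le0.22\,\varepsilon T$. Since $\varepsilon T\ge2$, condition (b) yields $\sum_\chi K_\chi\le d/50$.

Fix $\chi\ge1$. Form a transcript containing the learner's random seed and, for each $t\le\tau$ and each played arm $i$, the following values:

- under $P_0$: $W_t=Z_t$ and $U_{t,i}=\xi_{t,i}$;
- under $P_\chi$: $W_t=Z_t+\varphi^\chi_t$ and $U_{t,i}=\xi_{t,i}+\varepsilon\mathbb 1\{i=\chi\}-\varphi^\chi_t$.

The value $W_t$ is recorded even when no arm is played, and $W_0=0$.

Under both laws the observed reward is $\operatorname{sgn}(W_t+U_{t,i})$. So $X_t$ is the same function of the earlier transcript. Given that transcript, the new entries are independent Gaussians with the same variances under both laws. The means of $W_t$ differ by $\varphi^\chi_t-\alpha\varphi^\chi_{\rho(t)}$, and those of $U_{t,i}$ by $\varepsilon\mathbb 1\{i=\chi\}-\varphi^\chi_t$. By the chain rule, the divergence $\mathrm{KL}(P_0\|P_\chi)$ between the transcripts equals $K_\chi$.

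For an event $\mathcal A$ determined by the actions, the transcript determines $\mathcal A\cap\{\tau=T\}$. Pinsker's inequality gives
$$P_0(\mathcal A)-P_\chi(\mathcal A)\le\frac1{20}+\sqrt{K_\chi/2}.$$
This bounds the total variation distance between the laws of the actions. By concavity, its average over $\chi$ is at most $0.15$. Since $\sum_\chi N_\chi\le T+V_T$ and $d\ge2$,
$$\frac1d\sum_\chi\mathbb E_\chi N_\chi\le0.55\,T+0.15\,T=0.7\,T.$$

Let $\Gamma_t=F(Z_t+\varepsilon)-F(Z_t)$. Then $0\le\Gamma_t\le0.8\varepsilon$ and $\mathbb E\Gamma_t\ge F(2\varepsilon/\sqrt5)\ge0.7\varepsilon$. The noise $\xi_{t,\cdot}$ is independent of $(X_t,Z_t)$. Comparison with arm $\chi$ and condition (a) therefore give
$$R\ge\mathbb E_\chi\Big[\sum_t(1-X_{t,\chi})\Gamma_t-\Lambda+S\Big]\ge0.7\varepsilon T-0.8\varepsilon\,\mathbb E_\chi N_\chi-0.01\varepsilon T.$$
Averaging over $\chi$ yields $R\ge0.13\,\varepsilon T$, a contradiction. ∎

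### Proof of Corollary 1

The feasible polytope has vertices $0$ and $\mathbf e_0+\mathbf e_i$ for $1\le i\le d$. Now $u_t=\sum_{i\ge1}X_{t,i}-X_{t,0}$.

*Lower bounds.* Set $\ell_{t,0}=1$ and omit arm $0$ from (4). Compare with the super-arm $\{0,\chi\}$, or with $\{0,1\}$ under $P_0$. Both regret expressions in the proof of Lemma 3 gain the nonnegative term $\sum_t(1-X_{t,0})(1+F(Z_t))$. The other facts used about $u_t$ still hold: $|u_t|\le m$, $\sum_{\chi\ge1}N_\chi\le T+V_T$, and $u_t\ne0$ whenever two of the arms $1,\dots,d$ are played. The proofs are otherwise unchanged.

*Upper bounds.* Run the algorithms with the $d+1$ vertices in place of the arms. For two nonzero vertices, keep arm $0$ on and proceed as before.

For a pair of distinct vertices that includes $0$, we have $|f_t|,|\delta_t|\le2$, and the nonzero vertex observes $\delta_t$. Let $\Delta$ be the block sum of $\delta_t$. After drawing $\sigma$, use two equally likely modes.

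- Play the held vertex throughout, and set $Y_r=4\Delta$ if it is the nonzero one.
- Make a detour with $I$ equal to the whole block and with probability $(1-f_s/2)/2$.

Then $Y_r$ has mean $\Delta$ and second moment $4\Delta^2$, and $\eta|Y_r|\le1/2$. The computation leading to (8) gives an expected gain of at least $\Delta^2/(32B)-1/8$, whose first term exceeds $4\eta\Delta^2$. These blocks cause no violation, so (2) and the violation bounds remain valid. ∎
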